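\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label={\upshape(\roman*)},leftmargin=*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Law}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title[A one-step proof of the estimates for TUSLA]{A one-step proof of the non-asymptotic estimates\\ for the TUSLA algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Non-convex optimization, taming, discontinuous stochastic gradient, Wasserstein distance, Gaussian smoothing, reflection coupling}

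\begin{abstract}
Lim, Neufeld, Sabanis and Zhang proved that the tamed unadjusted stochastic Langevin algorithm (TUSLA) approximates its Gibbs measure with order $1/2$ in Wasserstein-1 distance, for non-convex objectives whose stochastic gradients may be discontinuous and grow super-linearly. We give a short, self-contained proof of this theorem, under the same assumptions, for the whole range of stepsizes, and with explicit constants. We compare one step of the algorithm with one step of the Langevin diffusion and sum a geometric series. The constants depend polynomially, rather than exponentially, on the dimension. The accompanying bounds on the Wasserstein-2 distance and the expected excess risk are also recovered.
\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the stochastic optimization problem
\[
\text{minimize}\quad \R^d\ni\theta\mapsto u(\theta):=\E[U(\theta,X)],
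\]
where $X$ is a random vector in $\R^m$ and $u$ need not be convex. For large $\beta>0$, the Gibbs measure $\pi_\beta(\rmd\theta)\propto e^{-\beta u(\theta)}\rmd\theta$ has most of its mass near the minimizers of $u$ \cite{Hwang}, so the problem can be approached by sampling. With $h:=\nabla u$ and a standard Brownian motion $(B_t)_{t\ge0}$, this measure is invariant for the Langevin SDE
\begin{equation}\label{sde}
\rmd Z_t=-h(Z_t)\,\rmd t+\sigma\,\rmd B_t,\qquad \sigma:=\sqrt{2/\beta}.
\end{equation}
Stochastic gradient Langevin dynamics \cite{WT} is the Euler scheme for \eqref{sde} with $h$ replaced by an unbiased estimate $H$. For Lipschitz $H$ and dissipative gradients, its error is bounded in \cite{RRT} and \cite{Chau}.

Euler schemes can diverge when the drift grows super-linearly \cite{HJK}. The TUSLA algorithm of \cite{Lovas} avoids this by dividing $H(\theta,x)$ by $1+\sqrt\lambda|\theta|^{2r}$, where $\lambda$ is the stepsize. Lim, Neufeld, Sabanis and Zhang \cite{LNSZ} extended its analysis to discontinuous $H$, as needed for ReLU networks. Their main theorem, \cite[Theorem 2.9]{LNSZ}, bounds the Wasserstein-1 distance from the law of the $n$-th iterate to $\pi_\beta$ by an exponentially decaying term plus a multiple of $\sqrt\lambda$. Its proof divides time into blocks of $\lfloor1/\lambda\rfloor$ steps, restarts an auxiliary diffusion in each block, and estimates a mean-square error there. The blocks are joined in a Lyapunov-weighted semimetric by the Harris-type theorem of \cite{EGZ}. This requires moments of the auxiliary diffusions, and moments of order $8r+4$ of the algorithm, which come from long multinomial expansions.

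Later work has treated related schemes. For exact drifts, Wasserstein-1 bounds for tamed schemes are proved by coupling in \cite{BMW} and by Malliavin calculus in \cite{LMY}. Log-Sobolev inequalities are used in \cite{LN} and \cite{LMS}, and the latter obtains constants polynomial in $d$ for exact subgradients. For stochastic gradients, \cite{ZC} obtains first-order accuracy with a different taming factor and a twice differentiable $h$, again working on blocks of time.

We prove the theorem of \cite{LNSZ} without blocks. Let $Q$ be the transition kernel of TUSLA and $(P_t)_{t\geq0}$ the semigroup of \eqref{sde}. We show three things:
\begin{enumerate}
\item the moment of order $4r+2$ of the algorithm stays bounded (Lemma \ref{moment});
\item $W_1(Q(\theta,\cdot),P_\lambda(\theta,\cdot))\le C\lambda^{3/2}(1+|\theta|^{4r+2})$ (Lemma \ref{onestep});
\item $W_1(\mu P_t,\nu P_t)\le\Lambda e^{-ct}W_1(\mu,\nu)$ (Proposition \ref{contr}).
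\end{enumerate}
The error is then at most a geometric series, of size $\lambda^{3/2}\sum_k e^{-c\lambda k}=O(\sqrt\lambda)$. The point is (ii). Along a path, the gradient noise causes an error of order $\lambda$ in each step, which is too large to sum; \cite{LNSZ} lets these errors cancel over a block. In law, the Gaussian increment of the same step already reduces this error to order $\lambda^{3/2}$. The discretization error in (ii) is evaluated along an explicit Gaussian path, so it needs no higher moments of the diffusion. Statement (i) follows from one second-order Taylor inequality. Statement (iii) needs no Lyapunov weight, because the assumptions make $h$ strongly monotone at large distances.

These tools are known; our contribution is their combination into a short proof in this setting. Telescoping one-step errors goes back to \cite{TT}. It is applied to Langevin algorithms in \cite{PP,BP}, to tamed schemes in \cite{LMY}, and to general Markov chains with a Lyapunov function in \cite{RS}. The Gaussian smoothing inequality in (ii) appears, with the proof used here, as \cite[Theorem 2.4]{PW}, where it is applied to strongly convex potentials with Lipschitz gradient; see \cite{CN,DNR} for earlier forms of the idea. Passing through a step with averaged gradient is also done in \cite{ZC}. Statement (iii) is a case of Eberle's contraction theorem \cite{Eberle}, which builds on reflection coupling \cite{LR} and concave distances \cite{CW}. We prove (i)--(iii) in full. We take for granted only basic stochastic calculus, Kantorovich--Rubinstein duality and the invariance of $\pi_\beta$.

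Section \ref{sec:main} states the results, Section \ref{sec:overview} derives them from the auxiliary estimates, and Appendix \ref{app} proves those estimates.

Our notation is as follows. The Euclidean norm and scalar product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. A random vector $Y$ has law $\Law(Y)$, and $\|Y\|_k:=(\E|Y|^k)^{1/k}$. We write $\mu(f):=\int f\,\rmd\mu$, and $\vee,\wedge$ for maximum and minimum. The Wasserstein distance $W_k(\mu,\nu)$ is the infimum of $\|Y-Y'\|_k$ over all pairs with $\Law(Y)=\mu$ and $\Law(Y')=\nu$. For measures with finite first moments, duality says that $W_1(\mu,\nu)$ is the supremum of $\mu(\varphi)-\nu(\varphi)$ over $1$-Lipschitz $\varphi$.

\section{Assumptions and main results}\label{sec:main}
The setting is that of \cite{LNSZ}. Fix $q,\rho\ge1$, an integer $r\ge q/2$, and $\beta>0$. The function $u$ is continuously differentiable, and $H=G+F$ with measurable $G,F:\R^d\times\R^m\to\R^d$. Let $(X_n)_{n\in\N_0}$ be i.i.d.\ copies of $X$, and let $(\xi_n)_{n\in\N_0}$ be i.i.d.\ standard Gaussian vectors in $\R^d$. The two sequences and the initial value $\theta_0$ are independent. TUSLA starts from $\theta^\lambda_0:=\theta_0$ and iterates
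\[
\theta^\lambda_{n+1}=\theta^\lambda_n-\lambda H_\lambda(\theta^\lambda_n,X_{n+1})+\sigma\sqrt\lambda\,\xi_{n+1},
\qquad H_\lambda(\theta,x):=\frac{H(\theta,x)}{1+\sqrt\lambda|\theta|^{2r}}.
\]

\subsection{Assumptions}
The following are the four assumptions of \cite{LNSZ}. Each relation is required for all $\theta,\theta'\in\R^d$ and $x,x'\in\R^m$. The first concerns integrability and unbiasedness.
\begin{assumption}\label{A1}
$\E|\theta_0|^{4(2r+1)}<\infty$, $\E|X_0|^{4(2r+1)\rho}<\infty$, and $\E[H(\theta,X_0)]=h(\theta)$.
\end{assumption}
The part $G$ may jump but is continuous in average, while $F$ is locally Lipschitz.
\begin{assumption}\label{A2}
For some $L_G>0$ and $K_G>1$,
\begin{align*}
\E|G(\theta,X_0)-G(\theta',X_0)|&\le L_G(1+|\theta|+|\theta'|)^{q-1}|\theta-\theta'|,\\
|G(\theta,x)|&\le K_G(1+|x|)^\rho(1+|\theta|)^q.
\end{align*}
\end{assumption}
\begin{assumption}\label{A3}
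For some $L_F,K_F>0$,
\begin{align*}
|F(\theta,x)-F(\theta',x')|&\le L_F(1+|x|+|x'|)^{\rho-1}(1+|\theta|+|\theta'|)^{2r}(|\theta-\theta'|+|x-x'|),\\
|F(\theta,x)|&\le K_F(1+|x|)^\rho(1+|\theta|^{2r+1}).
\end{align*}
\end{assumption}
The last condition is a form of convexity at infinity.
\begin{assumption}\label{A4}
There are $\bar r\in[0,2r)$ and measurable maps $A,B$ from $\R^m$ to the positive semidefinite $d\times d$ matrices such that, with $y=\theta-\theta'$,
\[
\langle y,F(\theta,x)-F(\theta',x)\rangle\ge\langle y,A(x)y\rangle(|\theta|^{2r}+|\theta'|^{2r})-\langle y,B(x)y\rangle(|\theta|^{\bar r}+|\theta'|^{\bar r}).
\]
As quadratic forms, $\E[A(X_0)]$ has least eigenvalue $a>0$ and $\E[B(X_0)]$ has greatest eigenvalue $b\ge0$.
\end{assumption}
These assumptions are in force throughout. Put
\begin{gather*}
p:=4r+2,\qquad a_F:=a/2,\qquad K:=2K_F\|(1+|X_0|)^\rho\|_p,\qquad L_h:=L_G+L_F\E[(1+2|X_0|)^{\rho-1}],\\
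R:=\max\Big\{1+\frac{4^rK_G}{K_F},\ \Big(\frac{2b+9^rL_G+|h(0)|}{a_F}\Big)^{1/(1\wedge(2r-\bar r))}\Big\},\qquad L:=a_FR^{2r}.
\end{gather*}
Beyond the radius $R$ the terms of highest degree dominate. This gives the following bounds, which are checked in Appendix \ref{appA}.
\begin{lemma}\label{coeff}
For all $\theta,\theta'\in\R^d$:
\begin{enumerate}
\item $|h(\theta)-h(\theta')|\le L_h(1+|\theta|+|\theta'|)^{2r}|\theta-\theta'|$;
\item $|h(\theta)|\le\|H(\theta,X_0)\|_p\le K(R\vee|\theta|)^{2r+1}$;
\item $\langle\theta-\theta',h(\theta)-h(\theta')\rangle$ is at least $a_F|\theta-\theta'|^2$ if $|\theta|\vee|\theta'|\ge R$, and at least $-L|\theta-\theta'|^2$ always;
\item $\langle\theta,h(\theta)\rangle$ is at least $a_F|\theta|^{2r+2}$ if $|\theta|\ge R$, and at least $-KR^{2r+2}$ always.
\end{enumerate}
\end{lemma}
By (iv), $u$ grows at least like a multiple of $|\theta|^{2r+2}$. Hence $u$ attains its infimum $u^*$, and $\pi_\beta$ is well defined and has moments of all orders.

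\subsection{Main results}
We allow every stepsize up to
\[
\lambda_*:=\min\Big\{1,\ \frac1{a_F^2},\ \Big(\frac{a_F}{p2^pK^2}\Big)^2\Big\}.
\]
\begin{remark}\label{range}
The stepsize restriction in \cite{LNSZ} is
\[
\lambda_{\max}:=\min\Big\{1,\ \frac{\min\{(a_F/K_F)^2,(a_F/K_F)^{2/(2p-1)}\}}{9\binom{2p}{p}^2K_F^2(\E[(1+|X_0|)^{2p\rho}])^2},\ \frac1{a_F},\ \frac1{4a_F^2}\Big\}.
\]
One has $\lambda_{\max}\le\lambda_*$; see Appendix \ref{appA}.
\end{remark}

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A4}, for all $0<\lambda\le\lambda_*$ and $n\in\N_0$,
\[
W_1(\Law(\theta_n^\lambda),\pi_\beta)\le C_1e^{-C_0\lambda n}(\E|\theta_0|^{4r+2}+1)+C_2\sqrt\lambda.
\]
The positive constants $C_0,C_1,C_2$ are given in \eqref{const1} and do not depend on $\lambda$, $n$ or $\theta_0$.
\end{theorem}
Since $\E|\theta_0|^{4r+2}+1\le2(\E|\theta_0|^{4(2r+1)}+1)$, this contains \cite[Theorem 2.9]{LNSZ}. Likewise, the next two statements contain \cite[Corollary 2.10 and Theorem 2.11]{LNSZ}.
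\begin{corollary}\label{mainw2}
In the same setting, with the constants in \eqref{const2},
\[
W_2(\Law(\theta_n^\lambda),\pi_\beta)\le C_4e^{-C_3\lambda n}(\E|\theta_0|^{4r+2}+1)^{1/2}+C_5\lambda^{1/4}.
\]
\end{corollary}
\begin{corollary}\label{mainrisk}
In the same setting, with the constants in \eqref{const4} and \eqref{const3},
\[
\E[u(\theta_n^\lambda)]-u^*\le C_7e^{-C_6\lambda n}+C_8\lambda^{1/4}+C_9/\beta.
\]
\end{corollary}
\begin{remark}
Fix $\beta$, the constants in the assumptions and the moments of $X_0$. Then $C_0$ is bounded below independently of $d$, while $C_1=O(d^{1/2})$ and $C_2=O(d^{2r+1})$ by \eqref{const1} and \eqref{pimoment}. The constants $C_4$ and $C_5$ are also polynomial in $d$. This removes the exponential dependence discussed in \cite[Remark 2.12]{LNSZ}. The constants are still exponential in $\beta$ and in a power of $R$, and in a particular model $R$ may grow with $d$.
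\end{remark}

\section{Proof overview of the main results}\label{sec:overview}
From now on $0<\lambda\le\lambda_*$, so that
\begin{equation}\label{small}
\lambda\le1,\qquad a_F\lambda\le a_F\sqrt\lambda\le1,\qquad K^2\sqrt\lambda\le a_F/(p2^p).
\end{equation}
The lemmas and the proposition of this section are proved in Appendix \ref{appB}.

\subsection{Auxiliary processes}
The drift of \eqref{sde} is locally Lipschitz, and $\langle\theta,h(\theta)\rangle$ is bounded below. So from each $\theta\in\R^d$ the equation has a unique global solution, and $\E|Z_t|^2\le|\theta|^2+(2KR^{2r+2}+\sigma^2d)t$ by It\^o's formula. We write $P_t(\theta,\cdot)$ for the law of $Z_t$. It is classical that $\pi_\beta P_t=\pi_\beta$.\footnote{Integration by parts gives $\pi_\beta(\mathcal A\varphi)=0$ for all $\varphi\in C_c^\infty(\R^d)$, where $\mathcal A$ is the generator of \eqref{sde}. For a diffusion generator with continuous coefficients, a probability measure with this property is the marginal of a stationary solution of the martingale problem \cite[Chapter 4, Theorem 9.17]{EK}. Uniqueness for \eqref{sde} then gives invariance.}

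Let $\mu_n:=\Law(\theta_n^\lambda)$ and $h_\lambda(\theta):=\E[H_\lambda(\theta,X_0)]=h(\theta)/(1+\sqrt\lambda|\theta|^{2r})$. Then $\mu_{n+1}=\mu_nQ$, where $Q(\theta,\cdot)$ is the law of $\theta+\Delta$. Here $\Delta$, and a Gaussian path $Y$ that we place between the algorithm and the diffusion, are defined for fixed $\theta$ by
\[
\Delta:=-\lambda H_\lambda(\theta,X_0)+\sigma\sqrt\lambda\,\xi_0,\qquad Y_t:=\theta-th_\lambda(\theta)+\sigma B_t\quad(0\le t\le\lambda).
\]

\subsection{Preliminary estimates}
Set
\[
g:=\sigma\sqrt{d+p},\qquad S:=\max\big\{R,\ g,\ g\sqrt{p2^{p+1}/a_F}\big\},\qquad N:=1+KR^{2r},\qquad V(\theta):=S\vee|\theta|.
\]
Since $\E|\xi_0|^p=d(d+2)\cdots(d+p-2)$, we have $\sigma\|\xi_0\|_p\le g$. By Lemma \ref{coeff}(ii), $\sqrt\lambda\|H_\lambda(\theta,X_0)\|_p$ is at most $K|\theta|$ if $|\theta|\ge R$, and at most $KR^{2r+1}$ otherwise. Therefore
\begin{equation}\label{incr}
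\|\Delta\|_p\le N\sqrt\lambda\,V(\theta),\qquad \|Y_t-\theta\|_p\le N\sqrt\lambda\,V(\theta).
\end{equation}
The three estimates announced in the introduction read as follows.

\begin{lemma}\label{moment}
Let $M:=(1+p^2(1+N)^p/a_F)S^p$. For all $n\in\N_0$,
\[
\E|\theta_n^\lambda|^p\le e^{-a_F\lambda n}\E|\theta_0|^p+M.
\]
\end{lemma}

\begin{lemma}\label{onestep}
Let $\bar C:=K^2/(2\sigma)+e^L(K+L_h(3+N)^{2r+1})$. For every probability measure $\mu$ with finite $p$-th moment,
\[
W_1(\mu Q,\mu P_\lambda)\le\bar C\lambda^{3/2}\mu(V^p).
\]
\end{lemma}

\begin{proposition}\label{contr}
Let $\kappa:=4RL$, $\Lambda:=1+e^{\beta\kappa^2/a_F}$ and $c:=a_F/(2\Lambda)$. For all $t\ge0$ and all probability measures $\mu,\nu$ with finite first moments,
\[
W_1(\mu P_t,\nu P_t)\le\Lambda e^{-ct}W_1(\mu,\nu).
\]
\end{proposition}

\subsection{Proof of the main theorems}
\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
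We have $V^p\le M+|\cdot|^p$ and $4c\le a_F$. So Lemmas \ref{moment} and \ref{onestep} give
\begin{equation}\label{eps}
\varepsilon_k:=W_1(\mu_{k+1},\mu_kP_\lambda)\le\bar C\lambda^{3/2}\big(e^{-2c\lambda k}\E|\theta_0|^p+2M\big).
\end{equation}
Apply the triangle inequality along the measures $\mu_kP_{(n-k)\lambda}$, $0\le k\le n$. By Proposition \ref{contr} and the invariance of $\pi_\beta$,
\begin{equation}\label{tele}
W_1(\mu_n,\pi_\beta)\le\Lambda e^{-c\lambda n}W_1(\mu_0,\pi_\beta)+\Lambda\sum_{k=0}^{n-1}e^{-c\lambda(n-1-k)}\varepsilon_k.
\end{equation}
As $c\lambda\le1/4$, we have $\lambda e^{c\lambda}\sum_{k\ge0}e^{-c\lambda k}\le e^{2c\lambda}/c\le2/c$. The sum in \eqref{tele} is thus at most
\[
(2\bar C/c)\sqrt\lambda\,\big(e^{-c\lambda n}\E|\theta_0|^p+2M\big).
\]
Since $W_1(\mu_0,\pi_\beta)\le\E|\theta_0|+\pi_\beta(|\cdot|)$, the theorem holds with
\begin{equation}\label{const1}
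C_0:=c,\qquad C_1:=\Lambda\big(1+\pi_\beta(|\cdot|)+2\bar C/c\big),\qquad C_2:=4\Lambda\bar CM/c.
\end{equation}
\end{proof}

The rest of this section serves only the two corollaries. Take $\theta_0=0$ in Theorem \ref{main}, and let $\lambda\to0$ and $\lambda n\to\infty$. Then $\mu_n\to\pi_\beta$ weakly, so Lemma \ref{moment} yields
\begin{equation}\label{pimoment}
\pi_\beta(|\cdot|^p)\le M.
\end{equation}
To reach $W_2$, we run the same telescoping sum in another metric. Let $\Phi(\theta):=|\theta|\theta$ and $\mathcal W(\mu,\nu):=W_1(\mu\circ\Phi^{-1},\nu\circ\Phi^{-1})$. Put
\[
J:=\frac1{2a_F}+2(K+a_F)R^{2r+2}+\sigma^2d,\qquad \Gamma_1:=2e^{L+c}\sqrt J,\qquad\Gamma_2:=2^p(1+e^LK)^2.
\]
\begin{lemma}\label{upgrade}
For all $t>0$ and all probability measures $\mu,\nu$ with finite second moments:
\begin{enumerate}
\item $W_2^2(\mu,\nu)\le2\mathcal W(\mu,\nu)$;
\item $\mathcal W(\mu P_t,\nu P_t)\le\Gamma_1\Lambda e^{-ct}(t\wedge1)^{-1/2}W_1(\mu,\nu)$;
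\item $W_2^2(\mu,\mu P_\lambda)\le\Gamma_2\lambda\,\mu(V^p)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Corollary \ref{mainw2}}]
Write $m_0:=\E|\theta_0|^p+1$. If $\lambda n<1$, it suffices to use $W_2^2(\mu_n,\pi_\beta)\le4(1+M)m_0$, which follows from Lemma \ref{moment} and \eqref{pimoment}.

Let $\lambda n\ge1$ and $t_k:=(n-k)\lambda$. Telescoping along $\mu_kP_{t_k+\lambda}$ and using Lemma \ref{upgrade}(ii),
\[
\mathcal W(\mu_nP_\lambda,\pi_\beta)\le\Gamma_1\Lambda\Big(e^{-c\lambda n}W_1(\mu_0,\pi_\beta)+\sum_{k=0}^{n-1}\frac{e^{-ct_k}\varepsilon_k}{\sqrt{t_k\wedge1}}\Big).
\]
Insert \eqref{eps}, and note that $e^{-ct_k-2c\lambda k}\le e^{-c\lambda n/2}e^{-ct_k/2}$ and
\[
\lambda\sum_{k=0}^{n-1}\frac{e^{-ct_k/2}}{\sqrt{t_k\wedge1}}\le\int_0^\infty\frac{e^{-ct/2}}{\sqrt{t\wedge1}}\,\rmd t\le2+\frac2c.
\]
This gives $\mathcal W(\mu_nP_\lambda,\pi_\beta)\le(1+c)\Gamma_1(C_1e^{-c\lambda n/2}m_0+C_2\sqrt\lambda)$. By Lemma \ref{upgrade}(i), (iii) and Lemma \ref{moment},
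\[
W_2^2(\mu_n,\pi_\beta)\le4\mathcal W(\mu_nP_\lambda,\pi_\beta)+2\Gamma_2\lambda(e^{-a_F\lambda n}m_0+2M).
\]
Both cases are therefore covered by
\begin{equation}\label{const2}
\begin{gathered}
C_3:=c/4,\qquad C_4:=\big(4(1+c)\Gamma_1C_1+2\Gamma_2+4e^c(1+M)\big)^{1/2},\\
C_5:=\big(4(1+c)\Gamma_1C_2+4\Gamma_2M\big)^{1/2}.
\end{gathered}
\end{equation}
\end{proof}

For the excess risk we follow \cite{RRT}, as does \cite{LNSZ}, and split off a term that involves only $\pi_\beta$.
\begin{lemma}\label{gibbs}
Let $L':=L_h(2+2R)^{2r}$. Then $\pi_\beta(u)-u^*\le C_9/\beta$, where
\begin{equation}\label{const4}
C_9:=\tfrac12+\tfrac d2\log\big(5M^{2/p}(1+\beta L')\big).
\end{equation}
Since $M$ is nonincreasing in $\beta$, the bound tends to $0$ as $\beta\to\infty$.
\end{lemma}

\begin{proof}[\textbf{Proof of Corollary \ref{mainrisk}}]
Lemma \ref{coeff}(ii) gives $|u(\theta)-u(\theta')|\le K(R\vee|\theta|\vee|\theta'|)^{p/2}|\theta-\theta'|$. Put $m_1:=\E|\theta_0|^p+3M$. By the Cauchy--Schwarz inequality, Lemma \ref{moment} and \eqref{pimoment},
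\[
\mu_n(u)-\pi_\beta(u)\le K\sqrt{m_1}\,W_2(\mu_n,\pi_\beta).
\]
Corollary \ref{mainw2} and Lemma \ref{gibbs} now give the claim with
\begin{equation}\label{const3}
C_6:=C_3,\qquad C_7:=Km_1C_4,\qquad C_8:=K\sqrt{m_1}\,C_5.
\end{equation}
\end{proof}

\appendix
\section{Proof of auxiliary results}\label{app}
\subsection{Proof of auxiliary results in Section \ref{sec:main}}\label{appA}
\begin{proof}[\textbf{Proof of Lemma \ref{coeff}}]
Recall that $q\le2r$ and $R\ge1$. Adding the Lipschitz bounds of Assumptions \ref{A2} and \ref{A3} gives (i). With $s=R\vee|\theta|$, the growth bounds give
\[
|H(\theta,x)|\le(1+|x|)^\rho\big((4^rK_G+K_F)s^{2r}+K_Fs^{2r+1}\big)\le2K_F(1+|x|)^\rho s^{2r+1},
\]
which proves (ii). Now let $s=R\vee|\theta|\vee|\theta'|$. By the choice of $R$,
\[
2bs^{\bar r}+L_G(3s)^{2r-1}+|h(0)|/s\le a_Fs^{2r}.
\]
Hence Assumptions \ref{A2} and \ref{A4} imply
\[
\langle\theta-\theta',h(\theta)-h(\theta')\rangle\ge\big(2a_F(|\theta|\vee|\theta'|)^{2r}-a_Fs^{2r}+|h(0)|/s\big)|\theta-\theta'|^2.
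\]
This gives (iii), and for $\theta'=0$ it gives the first part of (iv). For $|\theta|<R$, (iv) follows from (ii).
\end{proof}

\begin{proof}[\textbf{Proof of the statement in Remark \ref{range}}]
For $p\ge6$ we have $3\binom{2p}p\ge p2^{p+2}$. Indeed, this reads $2772\ge1536$ at $p=6$, and increasing $p$ by one multiplies the left side by at least $3$ and the right side by at most $3$. Also $K^2\le4K_F^2\E[(1+|X_0|)^{2p\rho}]$. Thus
\[
\sqrt{\lambda_{\max}}\le\frac{a_F}{3\binom{2p}pK_F^2\E[(1+|X_0|)^{2p\rho}]}\le\frac{a_F}{p2^pK^2}.
\]
The bound $\lambda_{\max}\le1\wedge a_F^{-2}$ is immediate.
\end{proof}

\subsection{Proof of auxiliary results in Section \ref{sec:overview}}\label{appB}
\begin{proof}[\textbf{Proof of Lemma \ref{moment}}]
By iteration, it suffices to show for every $\theta\in\R^d$ that
\begin{equation}\label{drift}
\E|\theta+\Delta|^p\le(1-a_F\lambda)|\theta|^p+a_F\lambda M.
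\end{equation}
The Hessian of $|\cdot|^p$ at $y$ has norm at most $p^2|y|^{p-2}$. Taylor's formula and H\"older's inequality give
\begin{equation}\label{taylor}
\E|\theta+\Delta|^p\le|\theta|^p-p\lambda|\theta|^{p-2}\langle\theta,h_\lambda(\theta)\rangle+\tfrac{p^2}2(|\theta|+\|\Delta\|_p)^{p-2}\|\Delta\|_p^2.
\end{equation}
Suppose $|\theta|<S$. By Lemma \ref{coeff}(iv) and \eqref{incr}, the last two terms add up to at most
\[
\lambda\big(pN+\tfrac{p^2}2(1+N)^p\big)S^p\le\lambda p^2(1+N)^pS^p=a_F\lambda(M-S^p),
\]
and \eqref{drift} follows.

Suppose $|\theta|\ge S$. Put $w:=|\theta|^{2r}/(1+\sqrt\lambda|\theta|^{2r})$, so that $1/2\le w\le\lambda^{-1/2}$. Lemma \ref{coeff}(iv) and (ii) say that
\[
\langle\theta,h_\lambda(\theta)\rangle\ge a_Fw|\theta|^2,\qquad\|H_\lambda(\theta,X_0)\|_p\le Kw|\theta|.
\]
By \eqref{small} and the choice of $S$, the relative increment $\delta:=\|\Delta\|_p/|\theta|$ satisfies
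\[
\delta^2\le2K^2\lambda^2w^2+\frac{2\lambda g^2}{S^2}\le\lambda w\Big(2K^2\sqrt\lambda+\frac{4g^2}{S^2}\Big)\le\frac{a_F\lambda w}{p2^{p-2}}\le1.
\]
The right side of \eqref{taylor} is therefore at most
\[
(1-pa_F\lambda w+p^22^{p-3}\delta^2)|\theta|^p\le(1-pa_F\lambda w/2)|\theta|^p\le(1-a_F\lambda)|\theta|^p.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{onestep}}]
Fix $\theta\in\R^d$ and a $1$-Lipschitz function $\varphi$. Let $Z$ solve \eqref{sde} from $\theta$, and write $V=V(\theta)$. We compare both $\theta+\Delta$ and $Z_\lambda$ with $Y_\lambda$.

\emph{The gradient noise} (as in \cite[Theorem 2.4]{PW}). The function $\psi(y):=\E\varphi(y+\sigma\sqrt\lambda\,\xi_0)$ is smooth. Putting one derivative on $\varphi$ and one on the Gaussian density gives
\[
|\langle v,\nabla^2\psi(y)v\rangle|=\frac{\big|\E[\langle v,\nabla\varphi(y+\sigma\sqrt\lambda\,\xi_0)\rangle\langle v,\xi_0\rangle]\big|}{\sigma\sqrt\lambda}\le\frac{|v|^2}{\sigma\sqrt\lambda},\qquad y,v\in\R^d.
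\]
Take $y:=\theta-\lambda h_\lambda(\theta)$ and $\zeta:=\lambda(h_\lambda(\theta)-H_\lambda(\theta,X_0))$. Then $\E\zeta=0$, and $\E|\zeta|^2\le\lambda^2K^2V^p$ by Lemma \ref{coeff}(ii). The linear term in Taylor's formula has mean zero, so
\begin{equation}\label{noise}
|\E\varphi(\theta+\Delta)-\E\varphi(Y_\lambda)|=|\E\psi(y+\zeta)-\psi(y)|\le\frac{K^2}{2\sigma}\lambda^{3/2}V^p.
\end{equation}

\emph{The drift.} The path $Z-Y$ starts at $0$ and has derivative $h_\lambda(\theta)-h(Z_t)$. By Lemma \ref{coeff}(iii), for almost every $t$,
\[
\frac{\rmd}{\rmd t}|Z_t-Y_t|\le L|Z_t-Y_t|+|h(Y_t)-h_\lambda(\theta)|.
\]
Gr\"onwall's inequality gives
\begin{equation}\label{path}
|Z_\lambda-Y_\lambda|\le e^L\int_0^\lambda|h(Y_t)-h_\lambda(\theta)|\,\rmd t.
\end{equation}
By Lemma \ref{coeff}(i), (ii), H\"older's inequality and \eqref{incr},
\begin{align*}
\E|h(Y_t)-h(\theta)|&\le L_h(3V+\|Y_t-\theta\|_p)^{2r}\|Y_t-\theta\|_p\le L_h(3+N)^{2r+1}\sqrt\lambda\,V^p,\\
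|h(\theta)-h_\lambda(\theta)|&\le\sqrt\lambda\,|\theta|^{2r}|h(\theta)|\le K\sqrt\lambda\,V^p.
\end{align*}
Together with \eqref{noise} and \eqref{path}, these show that $|Q\varphi(\theta)-P_\lambda\varphi(\theta)|\le\bar C\lambda^{3/2}V(\theta)^p$. Integrate against $\mu$ and use duality.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{contr}}]
We use the method of \cite{Eberle}. Let $Z$ solve \eqref{sde} from $\theta$. Start $Z'$ from $\theta'\ne\theta$ and, until the meeting time $\tau$, let
\[
\rmd Z'_t=-h(Z'_t)\,\rmd t+\sigma(I_d-2e_te_t^{\mathsf T})\,\rmd B_t,\qquad e_t:=\frac{Z_t-Z'_t}{D_t},\quad D_t:=|Z_t-Z'_t|.
\]
The coefficients are locally Lipschitz off the diagonal. From time $\tau$ on, set $Z'=Z$. By L\'evy's characterization the reflected noise is a Brownian motion, so $Z'$ does not explode and $\Law(Z_t')=P_t(\theta',\cdot)$. Before $\tau$, the noise of $Z-Z'$ is parallel to $e_t$, and It\^o's formula gives
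\[
\rmd D_t=-\langle e_t,h(Z_t)-h(Z'_t)\rangle\,\rmd t+2\sigma\langle e_t,\rmd B_t\rangle.
\]
The drift is at most $\kappa-a_FD_t$. Indeed, by Lemma \ref{coeff}(iii), either it is at most $-a_FD_t$, or $D_t\le2R$ and it is at most $LD_t\le4RL-a_FD_t$.

Let $s_0:=2\kappa/a_F$, $\chi(s):=e^{\kappa(s_0-s)/\sigma^2}$ and $f(s):=s+\int_0^s\chi(v)\,\rmd v$. Then $f$ is increasing, $s\le f(s)\le\Lambda s$, and for $s\geq0$,
\[
2\sigma^2f''(s)+(\kappa-a_Fs)f'(s)\le-a_Fs+\kappa(1-\chi(s))\le-a_Fs/2\le-cf(s).
\]
For the middle inequality, note that $\chi(s)\ge1$ if $s\le s_0$, and $\kappa\le a_Fs/2$ otherwise. Thus $e^{ct}f(D_t)$ is a nonnegative local supermartingale before $\tau$, and it vanishes afterwards. By Fatou's lemma,
\[
\E D_t\le\E f(D_t)\le e^{-ct}f(D_0)\le\Lambda e^{-ct}|\theta-\theta'|.
\]
So $P_t\varphi$ is $\Lambda e^{-ct}$-Lipschitz whenever $\varphi$ is $1$-Lipschitz, and duality gives the claim.
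\end{proof}

Theorem \ref{main} is now fully proved. The two remaining proofs belong to the corollaries.

\begin{proof}[\textbf{Proof of Lemma \ref{upgrade}}]
(i) We have the identity
\[
2(\Phi(\theta)-\Phi(\theta'))=(|\theta|+|\theta'|)(\theta-\theta')+(|\theta|-|\theta'|)(\theta+\theta').
\]
Taking its scalar product with $\theta-\theta'$ for the lower bound, and its norm for the upper bound, we get
\begin{equation}\label{Phi}
\tfrac12|\theta-\theta'|^2\le|\Phi(\theta)-\Phi(\theta')|\le(|\theta|+|\theta'|)|\theta-\theta'|.
\end{equation}
Since $\Phi$ is a homeomorphism of $\R^d$, the lower bound proves (i).

(ii) As $r\ge1$, Lemma \ref{coeff}(iv) gives $\langle\theta,h(\theta)\rangle\ge a_F|\theta|^4-(K+a_F)R^{2r+2}$. For $t\le1$, the drift of $t^2|Z_t|^2$ is therefore at most
\[
2t|Z_t|^2-2a_Ft^2|Z_t|^4+2(K+a_F)R^{2r+2}+\sigma^2d\le J.
\]
By localization and Fatou's lemma, $\E|Z_t|^2\le J/t$ for every starting point. Let $Z,Z'$ solve \eqref{sde} from $\theta,\theta'$ with the same Brownian motion. Lemma \ref{coeff}(iii) gives $|Z_t-Z'_t|\le e^{L}|\theta-\theta'|$, so by \eqref{Phi},
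\[
\E|\Phi(Z_t)-\Phi(Z'_t)|\le2e^L\sqrt{J/t}\,|\theta-\theta'|.
\]
By duality, $\mathcal W(\mu P_t,\nu P_t)\le2e^L\sqrt{J/t}\,W_1(\mu,\nu)$, which proves (ii) for $t\le1$. For $t>1$, apply this bound at time $1$ to $\mu P_{t-1}$ and $\nu P_{t-1}$, and then use Proposition \ref{contr}.

(iii) The derivation of \eqref{path} is valid with $h_\lambda(\theta)$ replaced by $0$, that is, for the path $\theta+\sigma B_t$. Since $\|R\vee|\theta+\sigma B_t|\|_p\le2V(\theta)$ for $t\le\lambda$, Lemma \ref{coeff}(ii) yields
\[
\|Z_\lambda-\theta\|_2\le g\sqrt\lambda+e^L\lambda K(2V(\theta))^{p/2}\le\big(\Gamma_2\lambda V(\theta)^p\big)^{1/2}.
\]
Square this and integrate against $\mu$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{gibbs}}]
This is the entropy argument of \cite{RRT}. A minimizer $\theta^*$ has $h(\theta^*)=0$, so $|\theta^*|<R$ by Lemma \ref{coeff}(iv). Lemma \ref{coeff}(i) then gives $u(\theta^*+v)-u^*\le L'|v|^2/2$ for $|v|\le1$. Integrating only over the cube with centre $\theta^*$ and side $\ell:=2(d(1+\beta L'))^{-1/2}$, we find
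\[
I:=\int_{\R^d}e^{-\beta(u(\theta)-u^*)}\,\rmd\theta\ge e^{-1/2}\ell^d.
\]
Let $\gamma$ be the centred Gaussian density with covariance $(M^{2/p}/d)I_d$. Jensen's inequality gives $\pi_\beta\big(\log(\gamma Ie^{\beta(u-u^*)})\big)\le\log\int\gamma=0$. Since $\pi_\beta(|\cdot|^2)\le M^{2/p}$ by \eqref{pimoment}, and $\pi e/2<5$,
\[
\beta(\pi_\beta(u)-u^*)\le-\log I+\frac d2\log\frac{2\pi eM^{2/p}}d\le C_9.\qedhere
\]
\end{proof}

\end{document}
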